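\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumerate}

\newcommand{\bz}{{\bf z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfT}{\mathsf{T}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\proj}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\title{The Price of Time-Varying Feasible Sets\\ in Bi-Level Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bi-level online control, a central controller must request a setpoint from the last known convex feasible set, and local controllers project it onto their current sets. Online gradient control has average dynamic regret $O(\sqrt v)$ against comparators of average speed $v$. We determine how far this can be improved when the convex objective changes slowly and the sets change arbitrarily. Let setpoints and gradients have norm at most one, in dimension $d\ge2$, and let the gradient change by at most $\sigma$ per step. Against comparators of root-mean-square speed $v\le1$, the minimax average regret is $\Theta(\sigma\sqrt v+\min\{\sqrt d\,v,\sqrt v\})$, with no logarithmic factor; the upper bound is nonconstructive. If only the average speed is bounded, a logarithm appears: for a fixed smooth objective in fixed dimension, the minimax value is $(\frac12+o(1))\,v\ln(1/v)$ as $v\to0$. Gradient control stays at order $\sqrt v$ for every step size, even for a fixed linear objective.
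\end{abstract}

\section{Introduction}
We study the bi-level control framework of Bernstein \cite{bernstein}, in which a \emph{central controller} requests setpoints and \emph{local controllers} implement the nearest feasible ones. When it makes a request, the central controller knows only the past objectives and feasible sets. Suppose that setpoints have norm at most $B$ and gradients have norm at most $F$. The Online Gradient Control (OGC) algorithm of \cite{bernstein} then has average dynamic regret $O(F\sqrt{Bv})$ against every feasible comparator of average speed at most $v$.

This rate is optimal for unpredictable objectives, even on a fixed feasible set \cite{zhang}. In an electrical grid, however, the objective may change very little while the feasible sets follow the weather. On a fixed set, a slowly changing objective permits smaller regret \cite{zhao}, and a fixed objective permits zero average regret. We ask how much regret is caused by the changing sets.

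Let $d\ge2$ be the total dimension, let $v\le B$, and let $\sigma$ bound the change of the gradient in one step. Under the convexity and smoothness assumptions of Section~\ref{sec:frame}, we prove three results.
\begin{enumerate}[(i)]
\item For every step size, OGC can be forced to have average regret $F\sqrt{Bv}/16$, with a fixed linear objective and a comparator that moves at most $v$ per step.
\item If the $p$-th power mean of the comparator's speed is at most $v$, for a fixed $p\in(1,\infty]$, the minimax average regret is of order
\[
\sigma\sqrt{Bv}+F\min\{\sqrt d\,v,\sqrt{Bv}\},
\]
with constants that depend only on $p$.
\item For $p=1$, which is the variability measure of \cite{bernstein}, this formula fails. If $\sigma=0$ and all other parameters are fixed, the minimax average regret is $(\frac12+o(1))Fv\ln(B/v)$ as $v\to0$.
\end{enumerate}
The upper bounds hold for any number of local controllers. The lower bounds use a single one, whose setpoint has dimension two in (i) and (iii) and up to $d$ in (ii).

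Three lines of work are closest to ours. Optimistic algorithms for time-varying constraints bound regret and constraint violation separately. The recent bounds of \cite{abdullah} on the violation grow at least as the square root of the horizon unless the constraints are also predictable. In convex body chasing, the movement of the algorithm over $N$ steps is at most $O(\min\{d,\sqrt{d\log N}\})$ times that of the comparator \cite{argue,sellke}, and the factor $d$ is necessary for unbounded horizons \cite{christianson}. This controls the distance between requested and implemented setpoints, but not the regret. Finally, a horizon-free $O(\sqrt d)$ bound was recently proved for online inverse linear optimization, where cuts reveal a \emph{fixed} hidden point \cite{sakaue,gupta}. Result (ii) has the same sharp dependence on $d$ for a moving point, together with an objective.

The upper bound in (ii) uses minimax duality, as in \cite{abernethy}, and the distance surrogate of \cite{cutkosky}. Its main new step is a martingale inequality. The potential behind it is the nuclear norm of the matrix of future posterior updates, a Hardy-space norm of the kind studied in \cite{pisierxu}. The controller for (iii) adapts Sellke's functional Steiner point \cite{sellke}. There the new step is an inequality for the perturbation density, which uses the geometry of the local projection to obtain the constant $1/2$.

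Section~\ref{sec:frame} fixes the model. Sections~\ref{sec:ogc}, \ref{sec:minimax}, and \ref{sec:wfc} prove (i), (ii), and (iii). Section~\ref{sec:app} specializes the bounds to grid control, and Section~\ref{sec:conc} lists what remains open.

\section{Bi-Level Control Framework} \label{sec:frame}
Let $X$ be the Euclidean ball of radius $B$ about the origin of $\reals^d$. An \emph{environment} is a sequence $(F_n,\S_n,\U_n)_{n\ge1}$, fixed in advance. Here $F_n$ is the objective, $\S_n$ is the product of the feasible sets of the local controllers (LCs), and $\U_n$ is the part of $\S_n$ allowed by the system-wide constraints. The first request $x_1\in X$ is arbitrary. As in \cite{bernstein}, step $n$ has two stages:
\begin{enumerate}[(a)]
\item The LCs implement the Euclidean projection $y_n=\proj{\S_n}{x_n}$.
\item The central controller (CC) learns $(F_n,\S_n,\U_n)$ and requests a point $x_{n+1}\in\U_n$.
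\end{enumerate}
We allow the CC to use any rule, possibly randomized. It can compute $y_n$ itself, so measurement errors play no role here.

\begin{assumption} \label{asm:sets}
The sets $\U_n\subseteq\S_n\subseteq X$ are nonempty, convex, and compact.
\end{assumption}

\begin{assumption} \label{asm:lip}
Each $F_n$ is convex and differentiable on $X$. Its gradient has norm at most $F$ and is $\lambda$-Lipschitz, where $0\le\lambda<\infty$.
\end{assumption}

\begin{assumption} \label{asm:sigma}
For some $\sigma\in[0,2F]$, we have $\|\nabla F_{n+1}(x)-\nabla F_n(x)\|\le\sigma$ for all $n$ and all $x\in X$.
\end{assumption}

The value $\sigma=2F$ imposes no restriction. The value $\sigma=0$ means that the objective is fixed up to additive constants.

\begin{definition}[Regret and speed]
A comparator $\bz=(z_n)_{n\ge1}$ is \emph{admissible} if $z_n\in\U_n$ for all $n$. The \emph{dynamic regret} and the \emph{$p$-speed} are
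\[
r_n(\bz):=\sum_{k=1}^n\big(F_k(y_k)-F_k(z_k)\big),\qquad
v_p(\bz):=\limsup_{n\to\infty}\Big(\frac1n\sum_{k=1}^n\|z_{k+1}-z_k\|^p\Big)^{1/p}.
\]
We also set $v_\infty(\bz):=\sup_k\|z_{k+1}-z_k\|$.
\end{definition}

\begin{definition}[Minimax average regret]
For $1\le p\le\infty$, let
\[
\R_p(v):=\inf_{\mathrm{CC}}\ \sup\ \limsup_{n\to\infty}\frac{\E\, r_n(\bz)}{n}.
\]
The supremum is over all environments satisfying Assumptions~\ref{asm:sets}--\ref{asm:sigma}, with any number of LCs, and all admissible $\bz$ with $v_p(\bz)\le v$. The CC knows the parameters $d,B,F,\lambda,\sigma,p,v$.
\end{definition}

Note that $\R_p(v)$ is nonincreasing in $p$. Note also that $|r_n|/n\le2FB$. By the reverse Fatou lemma, a lower bound $\R_p(v)\ge c$ therefore follows from a \emph{random} environment and comparator such that $v_p(\bz)\le v$ almost surely and $\limsup_n\E\,r_n/n\ge c$ for every CC.

In our examples, one coordinate of the setpoint is called its \emph{height}. The \emph{height objective} is $F$ times the height. It satisfies Assumptions~\ref{asm:lip} and \ref{asm:sigma} for all $\lambda$ and $\sigma$. All examples have a single LC and $\U_n=\S_n$, and unused coordinates are set to zero.

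\section{Limits of Online Gradient Control} \label{sec:ogc}
With exact measurements and step size $\alpha$, OGC requests
\[
x_{n+1}=\proj{\U_n}{y_n-\alpha\nabla F_n(y_n)}.
\]
Theorem~1 of \cite{bernstein}, with diameter $2B$, gives $\limsup_n r_n(\bz)/n\le\alpha F^2/2+3Bv_1(\bz)/\alpha$. Optimizing $\alpha$ yields
\begin{equation} \label{eqn:ogc}
\R_p(v)\le\R_1(v)\le F\sqrt{6Bv}.
\end{equation}
We first show that OGC does not benefit from a fixed objective.

\begin{thm} \label{thm:ogc}
Let $d\ge2$, $0<v\le B$, and $\alpha>0$. There is an environment with the height objective, and an admissible $\bz$ with $v_\infty(\bz)\le v$, on which OGC satisfies
\[
\liminf_{n\to\infty}\frac{r_n(\bz)}n\ge\frac{F\sqrt{Bv}}{16}.
\]
\end{thm}

\begin{proof}
Suppose first that $\alpha F\ge\sqrt{Bv}$. Take two coplanar segments of length $\ell=\sqrt{Bv}/2$ that start at the origin and point $30^\circ$ below and above the same horizontal direction. Let $\S_n$ alternate between them, and let $z_n=0$. A gradient step has a component of length $\alpha F/2\ge\ell$ along either segment. After the lower segment, OGC thus requests its far end, whose projection onto the upper segment has height $\ell/4$. After the upper segment, it requests the origin. The average regret tends to $F\ell/8$, as required.

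Suppose now that $\alpha F<\sqrt{Bv}$. Let $m=\lfloor B/v\rfloor$, and take a ray from the origin that loses height $s=\frac12\sqrt{v/B}$ per unit length. The comparator repeatedly walks $m$ steps of length $v$ along the ray and $m$ steps back. Let $\S_n$ be the segment $[0,z_n]$. Then every term of the regret is nonnegative, and $y_n=0$ whenever $z_n=0$. In one step, $\|y_n\|$ grows by at most $\alpha Fs<v/2$. The $i$-th outward step therefore has regret at least $Fsiv/2$. The average over a period is at least $Fsv(m+1)/8\ge FsB/8=F\sqrt{Bv}/16$.
\end{proof}

\section{Minimax Control for Gradually Moving Comparators} \label{sec:minimax}
In this section we treat $p>1$. If the environment and the comparator were drawn from a known distribution, the CC could request the posterior mean of the comparator's latest position. The next lemma bounds the infeasibility of posterior means, and duality then removes the need for a distribution.

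We use two inequalities of Burkholder. For a finite martingale $Y_0,\dots,Y_m$, let
\[
S(Y):=\Big(\|Y_0\|^2+\sum_{s=1}^m\|Y_s-Y_{s-1}\|^2\Big)^{1/2}.
\]
If $Y$ is real-valued and $t>0$, then \cite[Theorem 3.1]{burk73}
\begin{equation} \label{eqn:weak}
\Pr\big(S(Y)>t\big)\le 3\,\E|Y_m|/t.
\end{equation}
If $Y$ takes values in a Hilbert space and $1<p\le2$, then \cite{burk88}
\begin{equation} \label{eqn:strong}
\|S(Y)\|_{L^p}\le\|Y_m\|_{L^p}/(p-1).
\end{equation}

\begin{lem} \label{lem:mart}
Let $\G_1\subseteq\dots\subseteq\G_N$ be a filtration on a finite probability space, and write $\E_k=\E[\,\cdot\mid\G_k]$. Let $\U_k\subseteq X$ be a $\G_k$-measurable compact convex set, and let $z_k\in\U_k$ be a random vector, not necessarily adapted. Then, for $1<p\le2$,
\[
\E\sum_{k=2}^N\dist(\E_{k-1}z_k,\U_k)\le24\sqrt d\,\Big(B+\frac1{p-1}\sum_{k=2}^N\|z_k-z_{k-1}\|_{L^p}\Big).
\]
\end{lem}

\begin{proof}
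For a random vector $w$ and $2\le k\le N+1$, let $M_k(w)$ be the $d\times N$ matrix whose column $s$ is $\E_sw-\E_{s-1}w$ if $s\ge k$, and zero otherwise. Let $\|M\|_*=\tr(MM^\sfT)^{1/2}$ be the nuclear norm, and set
\[
\Gamma_k:=\|M_k(z_k)\|_*-\|M_{k+1}(z_k)\|_*.
\]
The map $M_k$ is linear and $M_{N+1}=0$. The triangle inequality and telescoping thus give
\[
\sum_{k=2}^N\Gamma_k\le\|M_2(z_1)\|_*+\sum_{k=2}^N\|M_k(z_k-z_{k-1})\|_*.
\]
For a matrix with $d$ rows, the nuclear norm is at most $\sqrt d$ times the Frobenius norm. Applying \eqref{eqn:strong}, with exponent $2$ for the first term, we obtain
\begin{equation} \label{eqn:gamma_up}
\E\sum_{k=2}^N\Gamma_k\le\sqrt d\,\Big(B+\frac1{p-1}\sum_{k=2}^N\|z_k-z_{k-1}\|_{L^p}\Big).
\end{equation}

To bound $\Gamma_k$ from below, we claim that for every positive semidefinite $Q$, vector $m$, and unit vector $\nu$,
\begin{equation} \label{eqn:trace}
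\tr(Q+mm^\sfT)^{1/2}-\tr Q^{1/2}\ge\sqrt{\nu^\sfT Q\nu+\ip\nu m^2}-\sqrt{\nu^\sfT Q\nu}.
\end{equation}
By continuity, we may assume that $Q$ is positive definite. With $Q_t=Q+t\,mm^\sfT$, two uses of the Cauchy--Schwarz inequality give
\[
\frac{d}{dt}\tr Q_t^{1/2}=\frac{m^\sfT Q_t^{-1/2}m}2\ge\frac{\ip\nu m^2}{2\,\nu^\sfT Q_t^{1/2}\nu}\ge\frac{\ip\nu m^2}{2\sqrt{\nu^\sfT Q_t\nu}}=\frac d{dt}\sqrt{\nu^\sfT Q_t\nu}.
\]
Integration over $[0,1]$ proves \eqref{eqn:trace}. Its left side equals $\Gamma_k$ when $Q=M_{k+1}(z_k)M_{k+1}(z_k)^\sfT$ and $m=\E_kz_k-\E_{k-1}z_k$. In particular, $\Gamma_k\ge0$.

Let $\bar z=\E_{k-1}z_k$, and condition on an atom of $\G_k$ on which $\delta:=\dist(\bar z,\U_k)>0$. The unit vector $\nu=(\proj{\U_k}{\bar z}-\bar z)/\delta$ is constant on this atom. Since $z_k\in\U_k$, we have $\ip\nu{z_k-\bar z}\ge\delta$. Hence
\[
Y_s:=\ip\nu{\E_sz_k-\bar z},\qquad s=k,\dots,N,
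\]
is a \emph{positive} martingale with initial value $a:=\ip\nu m\ge\delta$, and $\E_k|Y_N|=a$. Moreover, $S(Y)^2=a^2+q^2$, where $q=\sqrt{\nu^\sfT Q\nu}$. By \eqref{eqn:weak}, $S(Y)\le6a$ with conditional probability at least $1/2$. On this event, \eqref{eqn:trace} gives
\[
\Gamma_k\ge S(Y)-q=\frac{a^2}{S(Y)+q}\ge\frac a{12}.
\]
Thus $\E_k\Gamma_k\ge\dist(\bar z,\U_k)/24$ on every atom. Together with \eqref{eqn:gamma_up}, this proves the lemma.
\end{proof}

\begin{thm} \label{thm:minimax}
Let $d\ge2$, $0<v\le B$, and $1<p\le\infty$. Under Assumptions~\ref{asm:sets}--\ref{asm:sigma},
\[
\frac H{36}\le\R_p(v)\le26\max\Big\{1,\frac1{p-1}\Big\}H,
\qquad\text{where}\quad H:=\sigma\sqrt{Bv}+F\min\{\sqrt d\,v,\sqrt{Bv}\}.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} By \eqref{eqn:ogc} and monotonicity in $p$, it suffices to show that
\begin{equation} \label{eqn:upper}
\R_p(v)\le\sigma\sqrt{2Bv}+\frac{26}{p-1}F\sqrt d\,v\qquad(1<p\le2).
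\end{equation}
Fix a horizon $N$. A \emph{scenario} $\omega$ consists of the first $N$ steps of an environment and of an admissible comparator. Write $u_k=z_k-z_{k-1}$. A \emph{policy} $\pi$ assigns a request $x_{k+1}\in\U_k$ to every history $(F_i,\S_i,\U_i)_{i\le k}$ with $1\le k\le N$. Set
\[
a:=\sqrt{2Bv},\qquad K_0:=\frac{\sigma B^2}{2a}+24FB\sqrt d,\qquad K_1:=\frac{\sigma B}a+\frac{26F\sqrt d}{p-1},
\]
and $\chi(u):=(1-1/p)v+\|u\|^p/(pv^{p-1})$. Young's inequality gives $\E\|u\|\le\|u\|_{L^p}\le\E\chi(u)$ for every random $u$. Define
\[
\Psi(\pi,\omega):=\sum_{k=2}^N\Big[F_k(x_k)-F_k(z_k)+F\dist(x_k,\U_k)-\frac{\sigma a}2-K_1\chi(u_k)\Big]-K_0.
\]

We first show that, for every finitely supported distribution of $\omega$, some policy has $\E\Psi\le0$. Let $\G_k$ be generated by the history up to step $k$, and request $x_{k+1}=\E_kz_k$. This point lies in $\U_k$ by convexity. Put $m_k=\E_kz_k-\E_{k-1}z_k$, so that $\E_kz_k-x_k=m_k+\E_{k-1}u_k$. Then
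\begin{align}
\E[F_k(x_k)-F_k(z_k)]&\le-\E\ip{\nabla F_k(x_k)}{m_k+\E_{k-1}u_k}\nonumber\\
&\le\sigma\,\E\|m_k\|+F\,\E\|u_k\|, \label{eqn:cost}
\end{align}
where the first inequality uses convexity and the $\G_k$-measurability of $\nabla F_k(x_k)$, and the second uses Assumption~\ref{asm:sigma} and $\E\ip{\nabla F_{k-1}(x_k)}{m_k}=0$. Next,
\[
\E\|m_k\|^2=\E\|x_{k+1}\|^2-\E\|x_k+\E_{k-1}u_k\|^2\le\E\|x_{k+1}\|^2-\E\|x_k\|^2+2B\,\E\|u_k\|.
\]
Since $\|m_k\|\le a/2+\|m_k\|^2/(2a)$, summation yields
\begin{equation} \label{eqn:innov}
\sum_{k=2}^N\E\|m_k\|\le\frac{B^2}{2a}+\sum_{k=2}^N\Big(\frac a2+\frac Ba\E\|u_k\|\Big).
\end{equation}
Finally, $\dist(x_k,\U_k)\le\dist(\E_{k-1}z_k,\U_k)+\E_{k-1}\|u_k\|$. Combining this with Lemma~\ref{lem:mart}, \eqref{eqn:cost}, and \eqref{eqn:innov} gives $\E\Psi\le0$.

The policies form a product of compact convex sets, which is compact by Tychonoff's theorem. Each $\Psi(\cdot,\omega)$ is convex and continuous and depends on finitely many coordinates. For any finite family of scenarios, the finite-dimensional minimax theorem therefore provides one policy with $\Psi\le0$ on the whole family. By the finite intersection property, some policy has $\Psi\le0$ on all scenarios.

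Run this policy afresh on consecutive blocks of $N$ steps. The first request of a block is any allowed point, and it adds at most $2FB$ to the regret. At the other steps, $\U_k\subseteq\S_k$ implies $F_k(y_k)\le F_k(x_k)+F\dist(x_k,\U_k)$. If $v_p(\bz)\le v$, the upper limit of the averages of $\chi(u_k)$ is at most $v$. Hence
\[
\limsup_{n\to\infty}\frac{r_n(\bz)}n\le\frac{\sigma a}2+K_1v+\frac{K_0+2FB}N.
\]
Letting $N\to\infty$ proves \eqref{eqn:upper}.

\emph{Lower bound from the sets.} We adapt the hypercube construction familiar from convex body chasing (see \cite{sellke}). Use the height objective, with height coordinate $x^0$. Let
\[
m=\min\{d-1,\lfloor B/v\rfloor\}\ge\tfrac12\min\{d,B/v\},\qquad b=v\sqrt m/3.
\]
Time is divided into periods of $3m$ steps. For each period, draw independent uniform signs $s_1,\dots,s_m$, and let
\[
C=\{0\}\times[-b,b]^m,\qquad T_j=\{x:\ x^0=b-s_jx^j,\ (x^1,\dots,x^m)\in[-b,b]^m\}.
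\]
These sets lie in $X$, because $b\sqrt{m+4}\le\sqrt5\,vm/3\le B$. The period presents $C$ for $m$ steps, followed by $T_1,C,T_2,C,\dots,T_m,C$. During the first $m$ steps, the comparator moves within $C$ to $(0,bs_1,\dots,bs_m)$, at speed at most $2b/\sqrt m\le v$. It then stays at this point, which lies in every $T_j$. Its cost is always zero.

The request $x$ that meets $T_j$ lies in $C$ and is independent of $s_j$. Its projection onto the hyperplane $x^0+s_jx^j=b$ has $y^0=(b-s_jx^j)/2$ and $s_jy^j=(b+s_jx^j)/2\in[0,b]$, with the other coordinates unchanged. This point lies in $T_j$, so it is the implemented setpoint, and $\E y^0=b/2$. At all other steps the height is zero. Therefore
\[
\R_\infty(v)\ge\frac{Fb}6\ge\frac F{26}\min\{\sqrt d\,v,\sqrt{Bv}\}.
\]

\emph{Lower bound from the objective.} This is the block argument of \cite{zhang}, with time added for the comparator to travel. Let $\S_n=X$ and $m=\lceil2B/v\rceil\le3B/v$. A period has $m$ steps with zero objective, followed by $m$ steps with objectives $\sigma s_ix^0/2$, where the $s_i$ are independent uniform signs. In the first half, the comparator travels to a minimizer of the total cost of the second half. Every CC has expected cost zero. Khintchine's inequality $\E|\sum_is_i|\ge\sqrt{m/2}$ thus gives
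\[
\R_\infty(v)\ge\frac{\sigma B\sqrt{m/2}}{4m}\ge\frac{\sigma\sqrt{Bv}}{10}.
\]
The two lower bounds imply $H\le36\,\R_\infty(v)\le36\,\R_p(v)$.
\end{proof}

\begin{rem}
The upper bound proves that a deterministic controller exists, but it gives no efficient algorithm. It does not use $\lambda$. Applied with zero objectives, the same proof bounds the average of $\dist(x_n,\U_n)$ by $O(\sqrt d\,v)$ whenever an admissible comparator with $v_2(\bz)\le v$ exists.
\end{rem}

\begin{rem}
The lower bounds with the height objective rely on the rule $x_{n+1}\in\U_n$ of \cite{bernstein}. Without it, the CC could request a point far below all the sets and let the LC do the minimization. The rule is there because the LCs do not enforce the system-wide constraints.
\end{rem}

\section{Work-Function Control for Comparators with Jumps} \label{sec:wfc}
We now take $p=1$, so that the comparator may make rare large jumps. Throughout this section $\sigma=0$, and $f$ denotes the objective, which the CC learns at step $1$. In describing and analyzing the controller, we rescale the objective, and $\lambda$ with it, so that $F=1$.

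Fix $0<\epsilon<1/4$, $\mu>8\lambda/\epsilon$, and $L>0$. Let $\tau$ be uniform on $[0,1]$, and let $\theta\in\reals^d$ be independent of $\tau$, with density
\[
\rho(t)\propto e^{-\psi(t)},\qquad\psi(t):=(2-6\epsilon)\sqrt{4\epsilon^{-4}+\|t\|^2}.
\]
Note that $\E\theta=0$, $\|\nabla\psi\|\le2-6\epsilon$, and $0\preceq\nabla^2\psi\preceq\epsilon^2I$.

The Work-Function Control (WFC) algorithm maintains a convex $L$-Lipschitz function $W_n$, starting from $W_1(x)=L\dist(x,\U_1)$. Define
\begin{equation} \label{eqn:phi}
\phi_n(t):=\min_{x\in X}\Big\{W_n(x)+\frac\mu2\|x\|^2-\ip tx\Big\},
\end{equation}
and let $\xi_n(t)$ be the minimizer. By strong convexity, $\xi_n$ is well defined and continuous, and the concave function $\phi_n$ has gradient $-\xi_n$. After step $n$, the CC does the following.
\begin{enumerate}[(i)]
\item It finds $\bar x\in X$ such that
\begin{equation} \label{eqn:fixed}
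\bar x=\E\,\xi_n\big(\theta-\tau\nabla f(\bar x)\big).
\end{equation}
Such a point exists by Brouwer's theorem. It sets $g_{n+1}=\nabla f(\bar x)$ and requests $x_{n+1}=\proj{\U_n}{\bar x}$.
\item On learning $\U_{n+1}$, it computes
\begin{equation} \label{eqn:work}
W_{n+1}(x)=\min_{w\in\U_{n+1}}\big\{W_n(w)+\ip{g_{n+1}}w+L\|x-w\|\big\}.
\end{equation}
\end{enumerate}
The algorithm is deterministic, since $\theta$ and $\tau$ are only integration variables. The averaging over $\tau$ is matched to the following property of $\rho$.

\begin{lem} \label{lem:density}
Let $\|g\|\le1$, and let $\bar\rho(t)=\int_0^1\rho(t+sg)\,ds$ be the density of $\theta-\tau g$. For every $t$ and every unit vector $\nu$,
\[
\ip g\nu\,\bar\rho(t)\le(1-\epsilon)\int_0^\infty\rho(t+g-h\nu)\,dh.
\]
\end{lem}

\begin{proof}
We may assume that $c:=\ip g\nu>0$. Put $w=-\nabla\psi(t+g)$, $k=\ip wg\in(-2,2)$, and $j=\max\{\ip w\nu,0\}$. Convexity of $\psi$ gives
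\begin{equation} \label{eqn:dens1}
\frac{\bar\rho(t)}{\rho(t+g)}\le\int_0^1e^{-sk}\,ds\le\frac1{1+k/2},
\end{equation}
where we used $k/(1-e^{-k})=\frac k2+\frac k2\coth\frac k2\ge\frac k2+1$ for $k\neq0$. The bound on $\nabla^2\psi$ gives
\begin{equation} \label{eqn:dens2}
\int_0^\infty\frac{\rho(t+g-h\nu)}{\rho(t+g)}\,dh\ge Z:=\int_0^\infty e^{-jh-\epsilon^2h^2/2}\,dh\ge\frac1{j+\epsilon}.
\end{equation}
To check the last inequality, let $h$ have density $Z^{-1}e^{-jh-\epsilon^2h^2/2}$ on $[0,\infty)$. Integration by parts shows that $\E[jh+\epsilon^2h^2]=1$ and $1/Z=j+\epsilon^2\E h$. The first identity implies $\E h\le1/\epsilon$.

The vector $c\nu$ is the orthogonal projection of $g$ onto a line, so $\|c\nu-g/2\|=\|g\|/2\le1/2$. Now $cj-k/2$ equals either $\ip w{c\nu-g/2}$ or $\ip w{-g/2}$. In both cases it is at most $\|w\|/2\le1-3\epsilon$. Consequently,
\[
c(j+\epsilon)\le1+k/2-2\epsilon\le(1-\epsilon)(1+k/2).
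\]
The lemma follows from this, \eqref{eqn:dens1}, and \eqref{eqn:dens2}.
\end{proof}

\begin{thm} \label{thm:sharp}
Fix $d\ge2$, $B$, $F$, and $\lambda$. Under Assumptions~\ref{asm:sets}--\ref{asm:sigma} with $\sigma=0$,
\[
\lim_{v\to0}\frac{\R_1(v)}{Fv\ln(B/v)}=\frac12.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} We analyze WFC, with $F=1$. Write $(s)_+=\max\{s,0\}$, and set
\[
\Phi_n:=\E\,\phi_n(\theta),\qquad\gamma:=\E\big(\|\theta\|+\mu B+2-L\big)_+.
\]
Fix $n$, let $\bar x$ be as in \eqref{eqn:fixed}, and put $g=g_{n+1}$ and $\bar y=\proj{\S_{n+1}}{\bar x}$.

We first compare $\bar y$ with the implemented setpoint. By the definition of $W_n$, for every $x$ there is a $w\in\U_n$ with $W_n(x)\ge W_n(w)+L\|x-w\|$. The other terms in \eqref{eqn:phi} are together $(\mu B+\|t\|)$-Lipschitz on $X$. Hence $\xi_n(t)\in\U_n$ whenever $\mu B+\|t\|<L$. Projections are non-expansive and $\dist(\cdot,\U_n)$ is convex, so
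\begin{equation} \label{eqn:round}
\|y_{n+1}-\bar y\|\le\dist(\bar x,\U_n)\le2B\Pr\big(\|\theta\|+1+\mu B\ge L\big)\le2B\gamma.
\end{equation}

We next bound the growth of $\Phi_n$. Let
\[
\Delta(t):=\min_{w\in\U_{n+1}}\Big\{W_n(w)+\frac\mu2\|w\|^2-\ip tw\Big\}-\phi_n(t)\ge0.
\]
Substituting \eqref{eqn:work} into \eqref{eqn:phi} and using the same Lipschitz bound, we get
\[
\phi_{n+1}(\theta)\ge\phi_n(\theta-g)+\Delta(\theta-g)-2B\big(\|\theta\|+\mu B-L\big)_+.
\]
Also, $\phi_n(\theta-g)-\phi_n(\theta)=\int_0^1\ip g{\xi_n(\theta-sg)}\,ds$. Taking expectations and using \eqref{eqn:fixed} yields
\begin{equation} \label{eqn:growth}
\Phi_{n+1}-\Phi_n\ge\ip g{\bar x}+\E\Delta(\theta-g)-2B\gamma.
\end{equation}

We claim that the middle term pays for the projection:
\begin{equation} \label{eqn:pay}
\E\Delta(\theta-g)\ge f(\bar y)-f(\bar x).
\end{equation}
This is clear if $\delta:=\|\bar y-\bar x\|=0$. Otherwise, let $\nu=(\bar y-\bar x)/\delta$ and $A(t)=(\ip\nu{\bar y-\xi_n(t)})_+$. By \eqref{eqn:fixed}, $\int A\bar\rho\ge\delta$. Every $w\in\U_{n+1}\subseteq\S_{n+1}$ satisfies $\ip\nu w\ge\ip\nu{\bar y}$. Hence, for all $s\ge0$,
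\[
\Delta(t)\ge\phi_n(t+s\nu)+s\ip\nu{\bar y}-\phi_n(t)=\int_0^s\ip\nu{\bar y-\xi_n(t+h\nu)}\,dh.
\]
The integrand is nonincreasing in $h$, because $\phi_n$ is concave. Taking the supremum over $s$ gives $\Delta(t)\ge\int_0^\infty A(t+h\nu)\,dh$. By Tonelli's theorem and Lemma~\ref{lem:density},
\begin{equation} \label{eqn:lin}
(1-\epsilon)\,\E\Delta(\theta-g)\ge(1-\epsilon)\int A(t)\int_0^\infty\rho(t+g-h\nu)\,dh\,dt\ge(\ip g\nu)_+\,\delta.
\end{equation}
Strong convexity gives a second bound, $\Delta(t)\ge\mu A(t)^2/2$. Since $\psi$ is $2$-Lipschitz, we have $\bar\rho(t)\le8\rho(t+g)$. Thus
\begin{equation} \label{eqn:quad}
\epsilon\,\E\Delta(\theta-g)\ge\frac{\epsilon\mu}{16}\int A^2\bar\rho\ge\frac\lambda2\delta^2.
\end{equation}
By Assumption~\ref{asm:lip}, $f(\bar y)-f(\bar x)\le\ip g\nu\delta+\lambda\delta^2/2$. Adding \eqref{eqn:lin} and \eqref{eqn:quad} therefore proves \eqref{eqn:pay}.

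Convexity gives $f(z_{n+1})\ge f(\bar x)+\ip g{z_{n+1}-\bar x}$. Combined with \eqref{eqn:round}--\eqref{eqn:pay}, this yields
\[
f(y_{n+1})-f(z_{n+1})\le\Phi_{n+1}-\Phi_n-\ip{g_{n+1}}{z_{n+1}}+4B\gamma.
\]
We have $\Phi_1\ge-B\,\E\|\theta\|$. From $\E\theta=0$ and induction on \eqref{eqn:work}, we also have
\[
\Phi_n\le W_n(z_n)+\frac{\mu B^2}2\le\sum_{k=2}^n\big(\ip{g_k}{z_k}+L\|z_k-z_{k-1}\|\big)+\frac{\mu B^2}2.
\]
Summing over the steps, we obtain
\[
\limsup_{n\to\infty}\frac{r_n(\bz)}n\le L\,v_1(\bz)+4B\gamma.
\]
Let $\beta=2-7\epsilon$. Since $\E e^{\beta\|\theta\|}<\infty$, we have $\gamma\le Ke^{-\beta L}$ with $K$ independent of $L$. For $v<B$, the choice $L=\ln(B/v)/\beta$ gives
\[
\R_1(v)\le\frac{v\ln(B/v)}{2-7\epsilon}+4Kv.
\]
Letting $v\to0$ and then $\epsilon\to0$ proves the upper bound.

\emph{Lower bound.} Work in the plane, with the second coordinate as height, and use the height objective. Fix $0<q<1$ and an integer $m\ge1$. Let $\ell=B/2$ and $\eta=q\ell/2$. Time is divided into epochs. Each epoch has a \emph{home} $o$, which is either $(0,0)$ or $(\ell,0)$. Let $s=1$ in the first case and $s=-1$ in the second. Define two segments,
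\[
\text{the \emph{slope} }[o,\ o+(s\ell,-\eta)]\quad\text{and the \emph{ramp} }[o,\ o+(s\ell/2,\ell/2)].
\]
Both lie in $X$. The first set of the epoch is $\{o\}$. Each later set is, independently, the ramp with probability $q$ and the slope otherwise. A ramp ends the epoch, and the home stays where it is. If $m$ slopes occur first, the epoch ends and is called \emph{long}, and the home switches to the other point.

Every CC has nonnegative expected cost at every step. At the first step of an epoch, the height is zero. At a later step, the request has the form $o+t(s\ell,-\eta)$ with $t\in[0,1]$. The implemented height is $-t\eta$ on the slope and $t(\ell-\eta)/2$ on the ramp. Its conditional mean is
\[
t\big[q(\ell-\eta)/2-(1-q)\eta\big]=t\eta q/2\ge0.
\]

The comparator sits at the lower end of the slope during the $m$ slopes of each long epoch, and at the current home at all other times. For each long epoch, it has cost $-Fm\eta$. It also travels at most $\ell+2\eta=(1+q)\ell$, including the climb to the new home. It has no other cost or movement. By the law of large numbers, the number of long epochs per step converges, almost surely and in mean, to
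\[
\kappa_m=\frac{(1-q)^m}{1+(1-(1-q)^m)/q}.
\]
Thus $\R_1(v)\ge Fm\eta\kappa_m$ whenever $(1+q)\ell\kappa_m\le v$. Take the least $m$ with this property. As $v\to0$, we have $m\sim\ln(B/v)/\ln\frac1{1-q}$ and $\kappa_m/\kappa_{m-1}\to1-q$. Since $(1+q)\ell\kappa_{m-1}>v$, it follows that
\[
\liminf_{v\to0}\frac{\R_1(v)}{Fv\ln(B/v)}\ge\frac{1-q}{1+q}\cdot\frac q{2\ln\frac1{1-q}}.
\]
The right side tends to $1/2$ as $q\to0$.
\end{proof}

Theorem~\ref{thm:sharp} shows that the condition $p>1$ in Theorem~\ref{thm:minimax} cannot be removed, even in the plane.

\begin{rem}
The logarithm needs $d\ge2$. For $d=1$, let the CC request a minimizer of $f$ over $\U_n$. Then $y_{n+1}$ lies between $x_{n+1}$ and $z_{n+1}$, so $f(y_{n+1})\le\max\{f(z_n),f(z_{n+1})\}$. Hence $\R_1(v)\le Fv$.
\end{rem}

\section{Application to Real-Time Control of Electrical Grids} \label{sec:app}
Consider the feeder model of \cite[Section 4.2]{bernstein} with $J$ convex devices. Each has an active and a reactive power setpoint, so $d=2J$. Suppose that the device costs are smooth and fixed, and that the linear model $w^\sfT x+b$ of the substation power is fixed. The only time-varying part of the objective is then the tracking term $\frac12(w^\sfT x+b-P_n^{\mathrm{set}})^2$. If the dispatch signal $P_n^{\mathrm{set}}$ changes by at most $\kappa$ per step, the gradient changes by at most $\kappa\|w\|$. By \eqref{eqn:upper}, the optimal average regret against admissible schedules of root-mean-square speed at most $v$ is at most
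\[
\kappa\|w\|\sqrt{2Bv}+26F\sqrt{2J}\,v.
\]
The available solar power and the voltage constraints may change arbitrarily. They enter only through the set of admissible schedules.

For example, suppose that a Lipschitz dispatch signal and a Lipschitz admissible schedule are sampled with period $h$. Then $\kappa$ and $v$ are both $O(h)$. For a fixed feeder, the bound above is $O(h)$, whereas \eqref{eqn:ogc} is $O(\sqrt h)$. Our lower bounds use general convex sets, and we do not claim them for the particular shapes of inverter constraints.

\section{Conclusion and Future Work} \label{sec:conc}
We determined the minimax average regret of bi-level control up to constants depending only on $p$, for $d\ge2$, $v\le B$, and comparators of $p$-speed at most $v$ with $p>1$. For $p=1$ and a fixed smooth objective, we found its exact leading term as $v\to0$ in each fixed dimension $d\ge2$. For fixed objectives and small $v$, both rates are far below the worst-case regret of OGC.

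We have not determined the joint dependence on $d$ and $v$ for $p=1$. For $\sigma=0$, our lower bounds suggest the order $F\min\{\sqrt{Bv},\,v(\sqrt d+\ln(B/v))\}$, but we have no matching upper bound. It also remains to attain either rate with an algorithm fast enough for real-time use.

\end{document}
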